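# A Short Proof of the BiLO Gradient Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the gradient error bound of Zhang, Miles, Xie and Lowengrub for Bilevel Local Operator learning (BiLO). The bound says that if the PDE residual and its parameter derivative have norm at most $\epsilon$, then the computed gradient has error $O(\epsilon)$. Our proof evaluates one Lipschitz function at two points, the computed state and the exact state. It inverts no operator and estimates neither a sensitivity error nor an adjoint error. The resulting inequality holds for every $\epsilon$, with an explicit constant that does not depend on the trained network. Examples show that the rate is optimal and that two smoothness conditions used in the original proof cannot be omitted.

## 1. Introduction

Recovering the parameters of a partial differential equation (PDE) from measurements usually requires the gradient of a data misfit with respect to those parameters. Since the PDE is solved only approximately, this gradient is inexact, and one would like to bound its error by quantities that the solver controls.

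In BiLO [1], a neural network is trained to reduce both the PDE residual and its derivative with respect to the parameters. The misfit is then differentiated with the network weights held fixed. The main theorem of that paper [1, Theorem 2] justifies this step by bounding the gradient error linearly in the two residuals. A sequel [2] states a bound of the same order for Bayesian inference. Here we simplify the proof of the main theorem.

### 1.1 Related work

**Sensitivity estimates** bound the error in the derivative of the state with respect to the parameters. Residual-based estimates of this kind are classical in automatic differentiation [3], [4, Chapter 15], and are also used in model reduction [5]. Apart from [1], the closest result is that of Blondel et al. [6, Theorem 1], which adapts a perturbation bound for linear systems [7, Theorem 7.2]. However, these estimates concern the whole sensitivity, and a further step is needed to reach the gradient.

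**Adjoint estimates** treat gradients computed from an approximate adjoint state [8, 9]. Ehrhardt and Roberts [9, Theorems 9 and 10] obtain explicit constants with no restriction on the tolerance. Their proof passes through four lemmas, including the Lipschitz continuity of the inverse of the linearized operator.

### Main Contributions

- We prove the BiLO bound by comparing two values of one scalar function, with no auxiliary lemma.
- We remove the bound on the network's parameter derivative that the proof in [1] uses, and show that stability of the linearized PDE need not be assumed.
- We show by example that the rate cannot be improved and that two smoothness conditions absent from the statement in [1] are needed.

Our contribution is the proof, since inequalities of this type are known. As in [6], we use stability at the computed state, so that only the exact sensitivity enters the constant. Using a multiple of a residual norm in place of a Lagrange multiplier is borrowed from exact penalization [10, Section 2.4]. No result from these works is used in the proofs.

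Section 2 fixes the notation, explains the argument and compares it with earlier ones. Section 3 contains the examples, and Section 4 concludes. Precise statements and complete proofs are in Appendix A, where the main result is Theorem 2.

## 2. Method

### 2.1 Exact and approximate gradients

Let $X$ and $Y$ be real normed spaces. In [1], they are $H_0^1(\Omega)$ and $H^{-1}(\Omega)$. Linear maps carry the operator norm. We consider

$$
\min_{\theta\in\mathbb R^m} J(u)\quad\text{subject to}\quad F(u,\theta)=0,
$$

where $F:X\times\mathbb R^m\to Y$ and $J:X\to\mathbb R$ are Fréchet differentiable.

A network $u(\theta,W)$ with weights $W$ gives two families of states:

- The **exact state** $u^*(\theta)=u(\theta,W^*(\theta))$ uses ideal weights and solves the PDE for every $\theta$.
- The **computed state** $\bar u(\theta)=u(\theta,\overline W)$ uses fixed trained weights and has residual $r(\theta)=F(\bar u(\theta),\theta)$.

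As in [1], both families are assumed to exist and to be differentiable. Nothing else about the network is used.

Fix $\theta$. Write $u^*,\bar u,r$ for the values at $\theta$, and write $v=\nabla_\theta u^*$ and $\bar v=\nabla_\theta\bar u$ for the derivatives of the two families, called sensitivities. For $w\in X$, put $L_w=F_u(w,\theta)$ and $F_\theta(w)=F_\theta(w,\theta)$. The true gradient $g_{\rm true}$ and the BiLO gradient $g_{\rm a}$ are the derivatives of $J$ along the two families. The chain rule gives

$$
g_{\rm true}=J'(u^*)v,\qquad 0=L_{u^*}v+F_\theta(u^*), \tag{1}
$$

$$
g_{\rm a}=J'(\bar u)\bar v,\qquad \nabla_\theta r=L_{\bar u}\bar v+F_\theta(\bar u). \tag{2}
$$

Following the inequalities imposed in [1, Appendix A.2], tolerance $\epsilon$ means

$$
\|r\|\le\epsilon,\qquad \|\nabla_\theta r\|\le\epsilon. \tag{3}
$$

### 2.2 Theoretical Analysis

There are two results.

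- **Consistency:** If both residuals vanish, the gradients agree (Theorem 1, Appendix A.1).
- **Approximation Error:** Under (3), the gradients differ by at most a constant times $\epsilon$ (Theorem 2, Appendix A.2).

The idea behind the second result is as follows. Keep the state $\bar u$ in (2), but replace $\bar v$ by $v$. The gradient and the residual-gradient both change linearly, and stability bounds the first change by a multiple of the second. Now move the state from $\bar u$ to $u^*$. By (1), this inequality becomes the desired bound. Both sides are Lipschitz in the state, so the move costs only $O(\|r\|)$.

### 2.3 Difference from earlier proofs

The **original proof** [1] first bounds $\bar u-u^*$. It then bounds, in turn,

$$
L_{\bar u}\bar v-L_{u^*}v,\qquad (L_{\bar u}-L_{u^*})\bar v,\qquad L_{u^*}(\bar v-v),\qquad \bar v-v,
$$

and finally splits $J'(\bar u)\bar v-J'(u^*)v$ into two products. Its constant depends on $\|\bar v\|$, and hence on the trained network.

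The **perturbation argument** behind [4, 6] is the shortest earlier route we know. It has three stages: bound the state error, compare two linear systems to bound the sensitivity error, and split the gradient error as above.

Our proof keeps the first stage, which is a hypothesis, and replaces the other two by a single Lipschitz comparison. The perturbation argument is already short and gives a constant of the same form, so the saving over it is smaller than the saving over [1]. The sensitivity estimate is not implicit in our argument: Section 3.3 applies the same proof where the sensitivity error is arbitrarily large.

## 3. Examples

None of these examples is needed for the proofs. Throughout this section, gradients are evaluated at $\theta=0$. In Sections 3.1 and 3.2, we take $X=Y=\mathbb R$, $m=1$ and $u(\theta,W)=W_1+W_2\theta$.

### 3.1 Optimality of the Rate

Take $F=u-\theta$, $J=1+\sin u$ and $\overline W=(0,1+\epsilon)$. Then $r=0$, $\nabla_\theta r=\epsilon$ and $g_{\rm a}-g_{\rm true}=\epsilon$, so the linear rate is optimal.

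The least-squares training loss here is proportional to $\epsilon^2$. The tolerance must therefore refer to norms, as in (3). A tolerance $\tau$ on the squared loss gives only $O(\sqrt\tau)$.

### 3.2 Necessity of the Smoothness Conditions

The proof in [1] explicitly invokes the Lipschitz continuity of $J'$ and of $F_\theta$ in the state, although the numbered hypotheses of its theorem do not list them. The conclusion fails if either is omitted.

**The objective.** Take $F=u-\theta$ and $J=(1+|u|^{3/2})^{2/3}$, so that $|J'|\le1$. For $\overline W=(\epsilon,1)$, we have $r=\epsilon$ and $\nabla_\theta r=0$, but

$$
g_{\rm a}-g_{\rm true}=\sqrt\epsilon\,(1+\epsilon^{3/2})^{-1/3}.
$$

**The equation.** Take $J=1+\sin u$. With $s=\sin\theta$ and $z=u/\sqrt{|s|}$, let

$$
F(u,\theta)=2u+s\tanh z,
$$

and set $F=2u$ when $s=0$. This function is differentiable everywhere. At $u=s=0$, this follows from $|s\tanh z|\le|u|\sqrt{|s|}$.

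We have $1\le F_u\le3$ and $|F_{uu}|\le1$. For $s\ne0$, the derivative $F_\theta=\cos\theta\,(\tanh z-\tfrac z2\operatorname{sech}^2z)$ is uniformly bounded. For $s=0$, it equals $\cos\theta\operatorname{sgn}u$. Thus $F$ and $L_u$ are Lipschitz and stable, and $u^*\equiv0$.

For $\overline W=(\epsilon/2,-1/2)$, we have $r=\epsilon$ and $\nabla_\theta r=0$, but

$$
|g_{\rm a}-g_{\rm true}|=\tfrac12|\cos(\epsilon/2)|\longrightarrow\tfrac12\qquad(\epsilon\downarrow0).
$$

### 3.3 Poisson Equation with an Inaccurate Sensitivity

The proof of Theorem 2 is unchanged if $L_wh$ in its hypothesis (iii), and $\nabla_\theta r$ in its conclusion, are measured in a seminorm $|\cdot|_*\le\|\cdot\|_Y$.

For example, let $X=H_0^1(0,1)$, $Y=H^{-1}(0,1)$, $F=-u''-\theta$ and $J=1+\sin\int_0^1u$. Put $p=x(1-x)/2$ and $|y|_*=|\langle y,p\rangle|$. Integration by parts gives $|L_wh|_*=|\int_0^1h|$, so (iii) holds with $P=1$.

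For $\bar u(\theta)=\theta(p+W\sin2\pi x)$, both $r$ and $|\nabla_\theta r|_*$ vanish at $\theta=0$. The bound therefore gives $g_{\rm a}=g_{\rm true}$, although $\bar v-v=W\sin2\pi x$ can be arbitrarily large.

## 4. Conclusion

The BiLO gradient bound follows from comparing the values of one Lipschitz function at the computed and exact states. The argument works in any normed spaces and needs no bound on the trained network. Like the original theorem, it assumes that the residuals are small in a norm for which the PDE is stable. Deducing this from a loss on finitely many collocation points is a separate problem.

## References

[1] R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, BiLO: Bilevel local operator learning for PDE inverse problems, arXiv:2404.17789.

[2] R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, Bayesian BiLO: Bilevel local operator learning for efficient uncertainty quantification of Bayesian PDE inverse problems with low-rank adaptation, arXiv:2507.17019.

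[3] A. Griewank, C. Bischof, G. Corliss, A. Carle, K. Williamson, Derivative convergence for iterative equation solvers, Optimization Methods and Software 2 (1993) 321–355.

[4] A. Griewank, A. Walther, Evaluating Derivatives, 2nd ed., SIAM, 2008.

[5] A. Alla, M. Hinze, P. Kolvenbach, O. Lass, S. Ulbrich, A certified model reduction approach for robust parameter optimization with PDE constraints, arXiv:1703.01613.

[6] M. Blondel, Q. Berthet, M. Cuturi, R. Frostig, S. Hoyer, F. Llinares-López, F. Pedregosa, J.-P. Vert, Efficient and modular implicit differentiation, NeurIPS, 2022, arXiv:2105.15183.

[7] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[8] F. Pedregosa, Hyperparameter optimization with approximate gradient, ICML, 2016.

[9] M. J. Ehrhardt, L. Roberts, Analyzing inexact hypergradients for bilevel learning, arXiv:2301.04764.

[10] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

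## Appendix A. Theoretical Analysis

We use the setting of Section 2.1. The exact case comes first, with the argument of [1]. The proof of Theorem 2 does not depend on it.

### A.1 Consistency

**Theorem 1 (Exact lower-level solution).** *Assume that the PDE has a unique solution at $\theta$ and that $L_{u^*}$ is injective. If $r=0$ and $\nabla_\theta r=0$, then $g_{\rm a}=g_{\rm true}$.*

*Proof.* Uniqueness gives $\bar u=u^*$. Then (1) and (2) give $L_{u^*}(\bar v-v)=0$, so $\bar v=v$ and the gradients agree. ∎

### A.2 Approximation Error

**Setup.** Let $U\subseteq X$ be any set containing $u^*$ and $\bar u$, for instance $U=X$. Let $S,K,P$ be positive constants, and put

$$
\Lambda=K\|v\|+PK(\|v\|+1).
$$

**Theorem 2 (Gradient error).** *Assume that*

1. *(i) $\|w-u^*\|\le S\|F(w,\theta)\|$ for all $w\in U$;*
2. *(ii) the maps $w\mapsto L_w$, $w\mapsto F_\theta(w)$ and $w\mapsto J'(w)$ are $K$-Lipschitz on $U$;*
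3. *(iii) $|J'(w)h|\le P\|L_wh\|$ for all $w\in U$ and $h\in X$.*

*Then*

$$
\|g_{\rm a}-g_{\rm true}\|\le P\|\nabla_\theta r\|+\Lambda S\|r\|. \tag{4}
$$

*In particular, under (3) the error is at most $(P+\Lambda S)\epsilon$.*

*Proof.* By (ii) and the triangle inequality, the function

$$
\psi(w)=\|g_{\rm a}-J'(w)v\|-P\,\|\nabla_\theta r-L_wv-F_\theta(w)\|
$$

is $\Lambda$-Lipschitz on $U$. By (2), and by (iii) applied to $h=(\bar v-v)\xi$ for unit vectors $\xi\in\mathbb R^m$,

$$
\psi(\bar u)=\|J'(\bar u)(\bar v-v)\|-P\,\|L_{\bar u}(\bar v-v)\|\le0 .
$$

Hence, by (1) and (i),

$$
\|g_{\rm a}-g_{\rm true}\|-P\|\nabla_\theta r\|=\psi(u^*)\le\Lambda\|\bar u-u^*\|\le\Lambda S\|r\|. \qquad\blacksquare
$$

**Recovering the theorem of [1].** Condition (i) is the stability of the PDE assumed there. Condition (ii) consists of the three Lipschitz conditions invoked in its proof (see Section 3.2). That theorem also assumes a bounded derivative, $\|J'(w)\|\le B$, and a stable linearization, $\|h\|\le S'\|L_wh\|$. These give (iii) with $P=BS'$. Thus Theorem 2 contains [1, Theorem 2]. It uses neither the Lipschitz continuity of $F$ itself nor a bound on $\bar v$.

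**Stability at the exact state only.** The same proof applies if the linearization is assumed stable only at $u^*$ and, as in [1], $\bar v$ is bounded. Exchange the roles of the two states by using

$$
\tilde\psi(w)=\|g_{\rm true}-J'(w)\bar v\|-P\,\|L_w\bar v+F_\theta(w)\|.
$$

By (1) and (iii) at $u^*$, we have $\tilde\psi(u^*)\le0$. By (2), $\tilde\psi(\bar u)=\|g_{\rm a}-g_{\rm true}\|-P\|\nabla_\theta r\|$. This gives (4) with $\|\bar v\|$ in place of $\|v\|$ in $\Lambda$.

For small residuals, condition (iii) can be dropped altogether.

**Corollary 3 (Stability of the PDE suffices).** *Assume (i) and (ii) on a neighborhood $U$ of $u^*$ that contains $\bar u$. If $2KS^2\|r\|\le1$, then (4) holds with $P=2S\|J'(u^*)\|+1$.*

*Proof.* Put $w=u^*+th$ in (i), divide by $t$ and let $t\downarrow0$. This gives $\|h\|\le S\|L_{u^*}h\|$. For $w\in\{u^*,\bar u\}$, we have $K\|w-u^*\|\le KS\|r\|\le1/(2S)$, so (ii) gives

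$$
\|h\|\le S\|L_wh\|+\tfrac12\|h\|,\qquad \|J'(w)\|\le\|J'(u^*)\|+\frac1{2S}.
$$

The first inequality says $\|h\|\le2S\|L_wh\|$. Together with the second, it gives (iii) on $\{u^*,\bar u\}$ with the stated $P$. Apply Theorem 2 to this set. ∎
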